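\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\newcommand{\IC}{\mathbb{C}}
\newcommand{\IR}{\mathbb{R}}
\newcommand{\IZ}{\mathbb{Z}}
\newcommand{\IE}{\mathbb{E}}
\newcommand{\IP}{\mathbb{P}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\ep}{\varepsilon}
\newcommand{\tv}[1]{\|#1\|_{\rm TV}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}

\title[The price of unknown edges]{The Price of Unknown Edges: Minimax Error, up to Logarithms, for Uniform Fourier Sampling with Gaussian Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A mean-zero object on a periodic grid of $m$ pixels in dimension $d\ge2$ has at most $s$ edge pixels. It is observed through $n$ uniformly random Fourier samples, with unit-norm sensing columns and Gaussian noise of variance $\sigma^2$ per sample. We show that the minimax 2-norm error is $\sigma(\sqrt s+s^2n^{1/d-3/2})$ up to logarithmic factors, provided $n/s$ and $m/n$ exceed a fixed power of $\log m$. The lower bound applies to every estimator. The upper bound is attained by least squares with an isotropic total variation penalty, tuned without knowledge of $s$. If the edges are known, the second term disappears. Unknown edges can therefore cost a polynomial factor, and in two dimensions about $s^{3/2}$ samples are necessary and sufficient to remove this cost.
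\end{abstract}

\maketitle

\section{Introduction}

Compressed sensing (CS) owes much of its appeal to the fact that ignorance of the support is cheap. Suppose that an $s$-sparse vector is measured by a matrix $\Phi$ with the restricted isometry property (RIP), in Gaussian noise of variance $\sigma^2$. Least squares on the true support has error about $\sigma\sqrt s$, and convex programs that do not know the support lose only a logarithmic factor \cite{CT}. Here, as usual, the restricted isometry constant $\delta_k$ is the least number such that
\[
(1-\delta_k)\|f\|_2^2\le\|\Phi f\|_2^2\le(1+\delta_k)\|f\|_2^2\quad\text{for all $k$-sparse $f$.}
\]

For piecewise constant objects the sparse quantity is the gradient, and the natural penalty is the total variation (TV) \cite{ROF}. Cand\`es, Romberg and Tao \cite{CRT} proved that TV minimization (TV-min) recovers such objects exactly from uniformly random Fourier samples. Motivated by inverse scattering, Fannjiang \cite{Fan} treated noisy data by regarding the gradient as a case of constrained joint sparsity (CJS). For grid spacing $\ell$ and noise of norm $\ep$, he gave the 2-norm error bound $O(\ep/\ell)$ for TV-min. He gave the better bound $O(\ep/\sqrt\ell)$ for a greedy method that first locates the edges exactly, at the cost of about $s^2$ samples instead of $s$. Whether the TV-minimizer obeys the better bound was left open. A remark in the same paper raises the case of Gaussian noise and the Lasso, and explains why the available theory does not apply to gradients.

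We determine how far these bounds can be improved for Gaussian noise, and how much the knowledge of the edges is worth.

Fix $d\ge2$, let $G=(\IZ/N\IZ)^d$, and put $\ell=1/N$, $m=N^d$, $L=\log N$. For $f:G\to\IC$ define
\[
(T^tf)(p)=f(p+t),\qquad \Delta_j=T^{e_j}-I,\qquad \Delta f=(\Delta_1f,\dots,\Delta_df),
\]
\[
\tv f=\sum_p|\Delta f(p)|,\qquad \|\Delta f\|_{2,2}^2=\sum_p|\Delta f(p)|^2,
\]
where $|\cdot|$ is the Euclidean norm. The \emph{edges} of $f$ are the points of $\supp\Delta f$. The frequencies $\xi_1,\dots,\xi_n$ are independent and uniform on $(2\pi/N)\IZ^d\cap(-\pi,\pi]^d$, and the data are
\begin{equation}\label{model}
Y=\Phi V+E,\qquad (\Phi f)_l=n^{-1/2}\hat f(\xi_l),\qquad \hat f(\xi)=\sum_pf(p)e^{ip\cdot\xi}.
\end{equation}
The $E_l$ are independent circular complex Gaussians with $\IE|E_l|^2=\sigma^2$, independent of the frequencies. The object belongs to
\[
\cV_s=\Big\{V:G\to\IC\ :\ \sum_pV(p)=0,\ \ |\supp\Delta V|\le s\Big\}.
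\]
The first condition fixes the additive constant, which nonzero frequencies do not see. By the \emph{TV-Lasso} we mean any minimizer $\hat V$ of
\begin{equation}\label{lasso}
\tfrac12\|Y-\Phi Z\|_2^2+\lambda\tv Z\quad\text{subject to}\quad\sum_pZ(p)=0.
\end{equation}
The rate that governs the problem is
\begin{equation}\label{rate}
\mathfrak r(s,n)=\sqrt s+s^2n^{1/d-3/2}.
\end{equation}

\begin{theorem}\label{main}
There are constants $K,C,N_0$, depending only on $d\ge2$, with the following property. Let $N\ge N_0$ and
\begin{equation}\label{range}
s\ge d+1,\qquad sL^K\le n\le mL^{-K}.
\end{equation}
With probability at least $1-C/L$, the frequencies are such that the following hold for every $\sigma>0$.
\begin{itemize}
\item[(i)] For every estimator $\hat V$ there is $V\in\cV_s$ such that
\[
\IP\big(\|\hat V-V\|_2>L^{-K}\sigma\,\mathfrak r(s,n)\big)>1/4 .
\]
\item[(ii)] With probability at least $1-1/m$ over the noise, the TV-Lasso with $\lambda=\sigma L^3$ satisfies
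\[
\|\hat V-V\|_2\le L^{K}\sigma\,\mathfrak r(s,n)\quad\text{for all }V\in\cV_s .
\]
\item[(iii)] If a set of at most $s$ pixels containing the edges of $V\in\cV_s$ is given, then least squares achieves $\IE\|\hat V-V\|_2^2\le C\sigma^2sL$.
\end{itemize}
\end{theorem}

The two terms of (\ref{rate}) balance at
\begin{equation}\label{threshold}
n=s^{3d/(3d-2)}.
\end{equation}
In the plane, up to logarithms, the best possible error is $\sigma s$ when $n\approx s$. It decreases like $\sigma s^2/n$ and reaches the known-edge level $\sigma\sqrt s$ at $n\approx s^{3/2}$.

Here is an informal account of the second term. A smooth bump of width $n^{1/d}$ is invisible, because no sampled frequency is low enough. With $s$ edges it can be rounded to a staircase whose steps have width $n/s$, so that there are $sn^{1/d-1}$ steps from bottom to top. The rounding error is visible in principle. We show, however, that $s$ faint random spikes can mask it statistically as long as its 1-norm is below about $\sigma s$. This permits steps of height $\sigma s/n$, and the staircase then has 2-norm $\sigma s^2n^{1/d-3/2}$.

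For the upper bound, the usual Lasso argument shows that $h=\hat V-V$ has $\tv h\lesssim\lambda s$, which is not enough. We prove that the same bound holds, up to logarithms, for \emph{long} differences: $\|T^th-h\|_1\lesssim\lambda s$ for all $|t|\lesssim n/s$. This gains a factor $n/s$ over the triangle inequality.

\subsection{Comparison with existing theories}
For uniform sampling supplemented by the zero frequency, the best published bound we know is $\|\hat V-V\|_2\lesssim\sqrt s\,\ep$ for TV-min. It is due to Poon \cite[Theorem 2.4]{Poon} for $d=2$ and to Adcock, Dexter and Xu \cite[Theorem 3.2]{ADX} for $d\ge2$. Poon asks whether better bounds are possible with uniform sampling. Both papers connect the loss to the lack of low frequencies, on heuristic and numerical grounds. Their bound allows arbitrary noise, and for Gaussian noise it reads $\sigma\sqrt{sn}$. For $d=2$, Theorem \ref{main} shows that no estimator beats it by more than logarithms when $n\approx s$, even though the noise is random. For larger $n$ the TV-Lasso gains the factor $\min\{(n/s)^{3/2},\sqrt n\}$, and this is optimal up to logarithms.

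For a fully observed grid, H\"utter and Rigollet \cite{HR} showed that TV denoising has error $\sigma\sqrt s$ up to logarithms. The threshold (\ref{threshold}) tells how many uniform Fourier samples are needed to retain that rate. Error bounds of order $\ep$, up to logarithms, are known for measurements incoherent with the Haar basis \cite{NW} and for variable density Fourier sampling \cite{KW,Poon,ADX,XF}. Our lower bound does not concern those designs.

Several tools are borrowed. The commutation of differences with Fourier sampling is used as in \cite{CRT,Fan}. Writing the noise as a divergence follows \cite{HR}. Masking a shift by sparse perturbations, through characteristic functions that agree on a long interval, comes from work on estimating a null distribution by Cai and Jin \cite{CJ} and Kotekal and Gao \cite{KG}. Testing an optimality condition with a power-type truncation is a classical device of elliptic regularity theory.

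\subsection{Organization}
Section \ref{sec:samp} lists the properties of the sampling scheme that we need. Sections \ref{sec:low}, \ref{sec:up} and \ref{sec:ls} give the three parts of Theorem \ref{main}. Section \ref{sec:app} returns to the setting of \cite{Fan}, and Section \ref{sec:con} concludes. The two longer proofs are in the Appendices.

Throughout, $c$ and $C$ are positive constants that depend only on $d$, and $N$ is large. All inner products are real: $\ip fg=\Re\sum\bar fg$.

\section{Sampling scheme}\label{sec:samp}

A convolution operator acts on the samples as multiplication by its symbol, and its adjoint acts by the conjugate symbol. In particular
\[
(\Phi\Delta_jf)_l=\kappa_j(\xi_l)(\Phi f)_l,\qquad \kappa_j(\xi)=e^{-ie_j\cdot\xi}-1 .
\]
The vector $\kappa=(\kappa_j)$ satisfies $|\kappa_j|\le2$ and $|\kappa(\xi)|\ge2|\xi|/\pi$. Counting grid frequencies in dyadic shells gives
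\begin{equation}\label{shell}
\frac1m\sum_{0<|\xi|\le t}|\xi|^{-2}\le CL\,t^{d-2},\qquad 0<t\le\pi\sqrt d .
\end{equation}

\begin{proposition}\label{design}
Assume (\ref{range}) with $K\ge17$, and put $k=\lfloor nL^{-13}\rfloor$ and $\rho=(nL)^{-1/d}$. With probability at least $1-C/L$,
\[
{\rm(a)}\ \ \delta_{2k}\le L^{-4},\qquad
{\rm(b)}\ \ \min_l|\xi_l|_\infty\ge\rho,\qquad
{\rm(c)}\ \ \frac1n\sum_l|\xi_l|^{-2}\le L^2 .
\]
\end{proposition}

\begin{proof}
We use \cite[Theorem 12.31]{FR}. It states that for an orthonormal system of $m$ functions bounded by one, sampled at $n\ge C\delta^{-2}k\log^4m$ independent points, the normalized sampling matrix has $\delta_k\le\delta$ with probability at least $1-m^{-\log^3m}$. This gives (a). Since $\rho N\ge2$, a given frequency violates (b) with probability at most $(\rho/\pi+1/N)^d\le\rho^d$, and $n\rho^d=1/L$. Finally, (c) follows from (\ref{shell}) and Markov's inequality applied to the sum over the nonzero $\xi_l$.
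\end{proof}

\begin{proposition}\label{noise}
If {\rm(b)} and {\rm(c)} hold, then with probability at least $1-1/m$ over the noise,
\[
|\ip E{\Phi f}|\le C\sigma L^{3/2}\tv f\quad\text{for all }f .
\]
\end{proposition}

\begin{proof}
Let $\eta_j=\Phi^*\big(\kappa_j(\xi_l)E_l/|\kappa(\xi_l)|^2\big)_l$. Then $\ip E{\Phi f}=\sum_j\ip{\eta_j}{\Delta_jf}$. By (c), each $\eta_j(p)$ is a centered complex Gaussian of variance at most $C\sigma^2L^2$. A union bound over the $dm$ pairs $(j,p)$ completes the proof.
\end{proof}

\section{Lower bound for all estimators}\label{sec:low}

An estimator is any measurable function of $Y$. It may depend on $\Phi$, $s$ and $\sigma$.

\begin{theorem}\label{lower}
Let $K=K(d)$ be large enough. Assume (\ref{range}) and properties {\rm(a)} and {\rm(b)}. Then for every estimator there is $V\in\cV_s$ such that
\[
\IP\big(\|\hat V-V\|_2>L^{-K}\sigma\,\mathfrak r(s,n)\big)>1/4 .
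\]
\end{theorem}

This is Theorem \ref{main}(i). The proof is in Appendix \ref{app:low}.

\begin{remark}\label{cont}
The scattering schemes of \cite{Fan} produce frequencies that are uniform on the continuous cube $[-\pi,\pi]^d$, and the objects there are supported in a box of $m$ lattice points. Theorem \ref{lower} holds in that model too, with no condition on the mean. Indeed, (a) and (b) follow as above, and Appendix \ref{app:low} applies with the cube $\cQ$ placed inside the box and with the projection $\Pi$ and the factor $1-|\cQ|/m$ omitted.
\end{remark}

\section{TV-Lasso for sparse gradients}\label{sec:up}

The upper bound follows from a deterministic statement.

\begin{theorem}\label{upper}
There are $c_0,C_0>0$, depending only on $d\ge2$, with the following property. Let $s\ge1$, $\lambda>0$ and $M_0=C_0L^3s$, and let $k$ be an integer with $2M_0\le k\le m$. Suppose that the $\xi_l$ are nonzero grid frequencies, that $\delta_{2k}\le c_0L^{-3}$, and that
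\begin{equation}\label{dual}
|\ip E{\Phi f}|\le c_0L^{-1}\lambda\tv f\quad\text{for all }f .
\end{equation}
Let $V\in\cV_s$, let $\hat V$ minimize (\ref{lasso}), and put $h=\hat V-V$. Then
\begin{equation}\label{modulus}
\|T^th-h\|_1\le M_0\lambda\quad\text{whenever }|t|_\infty\le k/(4M_0),
\end{equation}
and
\begin{equation}\label{err}
\|h\|_2\le C\lambda\big(L^{3/2}\sqrt s+L^{13/2}s^2k^{1/d-3/2}\big).
\end{equation}
\end{theorem}

The proof is in Appendix \ref{app:up}.

Take $\lambda=\sigma L^3$ and $k=\lfloor nL^{-13}\rfloor$. For large $N$, Propositions \ref{design} and \ref{noise} supply all the hypotheses, and (\ref{err}) is at most $L^{30}\sigma\,\mathfrak r(s,n)$. This gives Theorem \ref{main}(ii).

\section{Least squares with known edges}\label{sec:ls}

For $S\subset G$, let $\cT_S$ be the space of mean-zero $f$ with $\supp\Delta f\subset S$. The next result gives Theorem \ref{main}(iii).

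\begin{proposition}\label{oracle}
Let $|S|\le s$, $\delta_s\le1/2$ and $V\in\cT_S$. The minimizer $\hat V$ of $\|Y-\Phi Z\|_2$ over $Z\in\cT_S$ satisfies $\IE\|\hat V-V\|_2^2\le C\sigma^2sL$.
\end{proposition}

\begin{proof}
For $f\in\cT_S$ the RIP gives
\[
\|\Delta f\|_{2,2}^2\le2\sum_j\|\Phi\Delta_jf\|_2^2\le8d\|\Phi f\|_2^2 .
\]
Hence $\Phi$ is injective on $\cT_S$. Expanding in a basis of $\cT_S$ whose image under $\Phi$ is orthonormal, we get
\[
\IE|\hat V(p)-V(p)|^2=\sigma^2\sup_{0\ne f\in\cT_S}\frac{|f(p)|^2}{\|\Phi f\|_2^2}.
\]
Define $\Gamma=(\Gamma_j)$ by $\hat\Gamma_j=\bar\kappa_j/|\kappa|^2$ for $\xi\neq0$ and $\hat\Gamma_j(0)=0$. Then $f=\sum_j\Gamma_j*\Delta_jf$. By Cauchy--Schwarz the supremum is at most $8d\sum_{p'\in S}|\Gamma(p-p')|^2$. Now sum over $p$, and note that $\sum_p|\Gamma(p)|^2\le CL$ by Parseval's identity and (\ref{shell}).
\end{proof}

Step (i) of Appendix \ref{app:low} shows that the order $\sigma\sqrt s$ cannot in general be improved when $S$ is given.

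\section{Application: piecewise constant objects}\label{sec:app}

Consider the scaling of \cite{Fan}, in which $s\asymp\ell^{1-d}$, and write $\ep=\sigma\sqrt n$ for the typical norm of the noise. In the range (\ref{range}), Theorem \ref{main} says that the minimax error over $\cV_s$ is
\[
\ep\Big(\sqrt{s/n}+s^2n^{1/d-2}\Big).
\]
In this paragraph we ignore logarithmic factors. Let $d=2$. When $n\approx s$ the error is $\ep/\sqrt\ell$. So the penalized TV-minimizer attains the greedy bound of \cite{Fan}, and no method does better. The error falls to $\ep$ at $n\approx s^{4/3}$, and from $n\approx s^{3/2}$ onward, knowing the edges brings no further gain in the worst case. For $d\ge3$ and $n\approx s$, no estimator achieves $O(\ep/\sqrt\ell)$ uniformly over $\cV_s$. There is no conflict with the greedy guarantee of \cite{Fan}, which assumes more samples and a lower bound on the jumps.

It matters that (\ref{lasso}) fits the original data. The CJS Lasso considered in \cite[Remark 2]{Fan} fits the gradient data $Y^{(j)}=(\kappa_j(\xi_l)Y_l)_l$ instead. Written in terms of the object, it is
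\begin{equation}\label{cjs}
\min_{\sum_pZ(p)=0}\ \tfrac12\sum_j\|Y^{(j)}-\Phi\Delta_jZ\|_2^2+\lambda\tv Z .
\end{equation}
With $\lambda$ above the noise level, its worst-case error has a lower bound that does not decrease with $n$.

\begin{proposition}\label{grad}
Assume (\ref{range}), $s\ge2^d$ and $\lambda\ge C\sigma\sqrt L$. There is $V\in\cV_s$ for which the minimizer of (\ref{cjs}) has error at least $c\lambda s^{1/2+1/d}$, with probability at least $1-2/m$ over the frequencies and the noise.
\end{proposition}

\begin{proof}
Let $r=\lfloor s^{1/d}/2\rfloor$ and $a=\lambda/(8\sqrt d)$. Let $V$ be the pyramid $a(r-|p|_\infty)_+$ minus its mean. Then $V\in\cV_s$, $|\Delta_jV|\le a$ and $\|V\|_2\ge c\lambda s^{1/2+1/d}$.

The number $(\Phi^*\Phi\Delta_jV)(p)$ is an average of $n$ independent variables with mean $\Delta_jV(p)$, second moment at most $a^2s$ and modulus at most $as$. By Bernstein's inequality its modulus exceeds $2a$ with probability at most $4e^{-cn/s}$. The noise contributes to $(\Phi^*Y^{(j)})(p)$ a Gaussian of variance at most $4\sigma^2$. So with probability at least $1-2/m$, the vector $\big((\Phi^*Y^{(j)})(p)\big)_j$ has length at most $\lambda/2$ for every $p$. In that case the objective at $Z$ exceeds the objective at $0$ by at least $\frac\lambda2\tv Z$, and the minimizer is $0$.
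\end{proof}

\section{Conclusion}\label{sec:con}

For uniform Fourier sampling in Gaussian noise and in the range (\ref{range}), the minimax error for objects with $s$ edges is $\sigma(\sqrt s+s^2n^{1/d-3/2})$ up to logarithms. The second term is the price of not knowing the edges, and the TV-Lasso pays no more than that price.

We have not tried to optimize the powers of $L$. The upper bound uses translation invariance and is proved only for the periodic model (\ref{model}), while the lower bound also covers continuous frequencies (Remark \ref{cont}). The upper bound concerns the penalized program (\ref{lasso}). We do not know whether TV-min with the constraint $\|Y-\Phi Z\|_2\le\|E\|_2$ attains the same rate.

\appendix

\section{Proof of Theorem \ref{lower}}\label{app:low}

Let $\dist(X,X')=\sup_B|\IP(X\in B)-\IP(X'\in B)|$. We begin with the one-dimensional masking device, a compound Poisson version of the idea in \cite{CJ,KG}.

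\begin{proposition}\label{mask}
Let $\mu\in\IR$ and $\tau>0$. There are real random variables $U,U'$ such that
\[
\IP(U\ne0)+\IP(U'\ne0)\le C\sqrt L\,|\mu|/\tau,\qquad \IE|U|+\IE|U'|\le C|\mu|,
\]
and $\dist(\mu+U+\tau W,\,U'+\tau W)\le m^{-2}$, where $W$ is an independent standard complex Gaussian.
\end{proposition}

\begin{proof}
By scaling we may take $\tau=1$. Fix a real even Schwartz function $\Theta$ whose Fourier transform equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. For $\Omega>0$ put $\Theta_\Omega(t)=\Omega\,\Theta(\Omega t)$. Let $\Omega\ge1$ and $\nu(dt)=-\mu\Theta_\Omega'(t)\,dt$. Then
\[
|\nu|(\IR)\le C|\mu|\Omega,\qquad \int|t|\,d|\nu|\le C|\mu|,\qquad
\int(e^{i\omega t}-1)\,d\nu=i\mu\omega\quad(|\omega|\le\Omega).
\]
Let $U'$ and $U$ be compound Poisson variables whose jump measures are the positive and the negative part of $\nu$, respectively. The first two relations give the first two assertions when $\Omega=C\sqrt L$. The third shows that $\mu+U$ and $U'$ have the same characteristic function on $[-\Omega,\Omega]$. Hence the difference $\varpi$ of their laws satisfies $\varpi*\Theta_{\Omega/2}=0$.

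Only real parts affect the distance. Let $\phi$ be the density of $\Re W$ and put $f=\phi-\phi*\Theta_{\Omega/2}$. The distance equals $\frac12\|\varpi*\phi\|_1=\frac12\|\varpi*f\|_1\le\|f\|_1$. The transform $\hat f(\omega)=e^{-\omega^2/4}(1-\hat\Theta(2\omega/\Omega))$ vanishes for $|\omega|\le\Omega/2$. Therefore
\[
\|f\|_1\le C\big(\|\hat f\|_2+\|\hat f'\|_2\big)\le Ce^{-\Omega^2/32},
\]
which is at most $m^{-2}$ for $\Omega=C\sqrt L$ with $C$ large.
\end{proof}

Let $\Pi f$ denote $f$ minus its mean. Then $\Delta\Pi f=\Delta f$, and $\Phi\Pi f=\Phi f$ by (b). Changing the value at one pixel creates at most $d+1$ edges. The exponents denoted by $C$ below do not depend on $K$.

\medskip
{\bf Step (i): the term $\sqrt s$.}
Fix $q=\lfloor s/(d+1)\rfloor$ pixels, and let $\cT$ be the space of all $\Pi f$ with $f$ supported on them. It has complex dimension $q$ and lies in some $\cT_S$ with $|S|\le s$. For such $f$ we have $\|\Pi f\|_2^2\ge(1-q/m)\|f\|_2^2\ge\frac12\|f\|_2^2$. So by (a), $\Phi$ has norm at most $2$ on $\cT$.

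Give $V$ the circular Gaussian prior on $\cT$ with covariance $\sigma^2I$. The posterior is Gaussian with covariance at least $\frac15\sigma^2I$, so its density is at most $(5/\pi\sigma^2)^q$. A ball of radius $x$ in $\IC^q$ has volume $\pi^qx^{2q}/q!$. Thus, for any estimator,
\[
\IP(\|\hat V-V\|_2\le x)\le\big(5ex^2/(\sigma^2q)\big)^q\le\tfrac12\quad\text{if }x^2=\sigma^2q/(10e).
\]
Hence for some $V\in\cT$ the error exceeds $c\sigma\sqrt s$ with probability at least $1/2$.

\medskip
{\bf Step (ii): an invisible bump and its staircase.}
Put
\[
B=\lceil e\pi/\rho\rceil,\qquad j_0=\lceil5dL\rceil,\qquad R=j_0B,\qquad w=\lceil4d(2R)^d/s\rceil .
\]
Then $n^{1/d}\le B\le R\le CL(nL)^{1/d}$ and $w\le CR^d/s$. Also $4R\le N$, by (\ref{range}) with $K$ large.

Let $c_1\in(0,1)$ be a small constant to be fixed in Step (iii). If $w>c_1B$, then $s\le L^Cn^{1-1/d}$. In that case $s^2n^{1/d-3/2}\le L^C\sqrt s$, and Step (i) proves the theorem. So assume $w\le c_1B$.

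Let $g_0$ be the $j_0$-fold convolution of the uniform probability distribution on $\{0,\dots,B-1\}^d$. It is supported in $[0,R)^d$, has sum $1$, and satisfies $\tv{g_0}\le2d/B$. By (b), each $\xi_l$ has a coordinate of size at least $\rho$, so
\[
|\hat g_0(\xi_l)|\le\big(B\sin(\rho/2)\big)^{-j_0}\le\big(\pi/(B\rho)\big)^{j_0}\le m^{-5}.
\]
Hence $\|\Phi g_0\|_2\le m^{-5}$.

Let $\cQ=[0,R')^d$, where $R'\le2R$ is the least multiple of $w$ that is at least $R$. Splitting $\cQ$ into sets of at most $k$ pixels and using (a), we see that on functions supported in $\cQ$ the norm of $\Phi$ is at most
\[
\beta=\big(2\lceil|\cQ|/k\rceil\big)^{1/2}\le L^C .
\]
With another small constant $c_2\in(0,1)$, set
\[
\tau=\sigma/\beta,\qquad A=\frac{c_2\,s\tau B}{w\sqrt L},\qquad g=Ag_0 .
\]
Tile $\cQ$ by cubes of side $w$. Let $g^\sharp$ equal the average of $g$ on each tile, and $0$ outside $\cQ$. Then $g^\sharp$ has sum $A$ and at most $2d|\cQ|/w\le s/2$ edges. The rounding error $\mu=g^\sharp-g$ is real and supported in $\cQ$, and
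\begin{equation}\label{round}
\|\mu\|_1\le w^{-d}\sum_{|t|_\infty<w}\|T^tg-g\|_1\le Cw\tv g\le CAw/B .
\end{equation}

\medskip
{\bf Step (iii): two random objects.}
Apply Proposition \ref{mask} to $\mu(p)$, independently for each $p\in\cQ$. This gives random functions $U,U'$ supported in $\cQ$. Define
\[
V_1=\Pi(g^\sharp+U),\qquad V_0=\Pi U' .
\]
By (\ref{round}), each of $U,U'$ has expected support size at most $Cc_2s$ and expected 1-norm at most $Cc_1A$. Choose $c_1,c_2$ small. By Markov's inequality, each of $U,U'$ then has, with probability at least $0.95$, both support size at most $s/(2d+2)$ and 1-norm at most $A/4$.

Consider the functional
\[
\chi(f)=\big(1-|\cQ|/m\big)^{-1}\,\Re\sum_{p\in\cQ}f(p),\qquad |\chi(f)|\le2|\cQ|^{1/2}\|f\|_2 .
\]
For real $f$ supported in $\cQ$ we have $\chi(\Pi f)=\sum_pf(p)$. So each of the events
\begin{equation}\label{events}
\{V_1\in\cV_s,\ \chi(V_1)\ge3A/4\},\qquad\{V_0\in\cV_s,\ \chi(V_0)\le A/4\}
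\end{equation}
has probability at least $0.95$.

\medskip
{\bf Step (iv): the data cannot tell them apart.}
Let $W$ be a standard complex Gaussian vector on $\cQ$, and let $\Phi_\cQ$ be the corresponding column submatrix. Since $\tau\beta=\sigma$, the matrix $\sigma^2I-\tau^2\Phi_\cQ\Phi_\cQ^*$ is positive semidefinite. We may therefore write $E=\tau\Phi W+E'$ with $E'$ an independent Gaussian vector. The two data vectors are
\begin{align*}
\Phi V_1+E&=\Phi g+\Phi(\mu+U+\tau W)+E',\\
\Phi V_0+E&=\Phi(U'+\tau W)+E'.
\end{align*}
Deleting the term $\Phi g$ changes the first law by at most $C\|\Phi g\|_2/\sigma$, as one sees by conditioning on $U$. The remaining laws are compared pixel by pixel using Proposition \ref{mask}. Since $A/\sigma\le sB\le m^2$, we obtain
\begin{equation}\label{close}
\dist(\Phi V_1+E,\ \Phi V_0+E)\le Cm^{-3}+|\cQ|m^{-2}<0.1 .
\end{equation}

Suppose that an estimator has error at most $A/(10|\cQ|^{1/2})$ with probability at least $3/4$ for every $V\in\cV_s$. By (\ref{events}), the event $\chi(\hat V)>A/2$ then has probability above $0.7$ under $V_1$ and below $0.3$ under $V_0$. This contradicts (\ref{close}). Finally,
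\[
\frac A{10|\cQ|^{1/2}}\ge\frac{c\,\sigma s^2B}{\beta\sqrt L\,R^{3d/2}}\ge L^{-C}\sigma s^2n^{1/d-3/2}.
\]
Taking the larger of this bound and that of Step (i) proves the theorem. \qed

\section{Proof of Theorem \ref{upper}}\label{app:up}

We need to truncate a complex function without turning its gradient too far. A slowly growing power does this.

\begin{proposition}\label{angle}
Let $a>0$ and $0<\gamma\le1$. Put $\psi(t)=1$ for $0\le t\le a$ and $\psi(t)=(t/a)^{\gamma-1}$ for $t>a$, and let $\varphi(y)=\psi(|y|)y$ for $y\in\IC$. Given $y_0,\dots,y_d\in\IC$, define $D,D'\in\IC^d$ by $D_j=y_j-y_0$ and $D_j'=\varphi(y_j)-\varphi(y_0)$. Then
\[
|D'|\le|D|,\qquad \ip D{D'}\ge\frac\gamma{6d}|D||D'| .
\]
\end{proposition}

\begin{proof}
The function $\psi$ is nonincreasing and $t\psi(t)$ is nondecreasing. Off the circle $|y|=a$, the real Jacobian of $\varphi$ is symmetric with eigenvalues in $[\gamma\psi(|y|),1]$. Integrating along segments gives $|D'_j|\le|D_j|$ and
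\[
\ip{D_j}{D_j'}\ge\gamma\,\psi(|y_0|+|D_j|)\,|D_j|^2 .
\]
So $\ip D{D'}\ge\gamma\psi(|y_0|+x)x^2$, where $x=\max_j|D_j|$.

If $|y|\ge|y'|$, then $0\le(\psi(|y'|)-\psi(|y|))|y'|\le\psi(|y|)(|y|-|y'|)$. Hence $|\varphi(y)-\varphi(y')|\le2\psi(|y|)|y-y'|$. Moreover $\max(|y_0|,|y_j|)\ge(|y_0|+|D_j|)/3$ and $\psi(t/3)\le3\psi(t)$. Therefore
\[
|D'_j|\le6\psi(|y_0|+|D_j|)|D_j|\le6\psi(|y_0|+x)x,
\]
because $t\mapsto t\psi(|y_0|+t)$ is nondecreasing. Thus $|D||D'|\le6d\,\psi(|y_0|+x)x^2$.
\end{proof}

Dividing $V$, $\hat V$ and $E$ by $\lambda$, we may assume $\lambda=1$. Let $S=\supp\Delta V$ and $\delta=\delta_{2k}$, and take $c_0\le1/4$. In Steps (i)--(iii), the constants $C$ do not depend on $c_0$ or $C_0$. Define
\[
\|f\|_*=\|f\|_2+k^{-1/2}\|f\|_1,\qquad \mathcal B(f,f')=\ip{\Phi f}{\Phi f'}-\ip f{f'} .
\]
Split $f$ into blocks of $k$ entries in decreasing order of modulus, as in \cite{Can}. The 2-norms of the blocks sum to at most $\|f\|_*$. Applying the RIP to pairs of blocks gives
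\begin{equation}\label{bil}
|\mathcal B(f,f')|\le\delta\|f\|_*\|f'\|_* .
\end{equation}
With $f'=f$ and $\delta\le1/4$ this yields $\|f\|_2^2\le2\|\Phi f\|_2^2+\|f\|_1^2/k$, so
\begin{equation}\label{star}
\|f\|_*\le2\|\Phi f\|_2+2k^{-1/2}\|f\|_1 .
\end{equation}

Adding a constant to $Z$ does not change the objective in (\ref{lasso}), so $\hat V$ is an unconstrained minimizer. Hence there is $\zeta:G\to\IC^d$, with $|\zeta|\le1$ and $\zeta=\Delta\hat V/|\Delta\hat V|$ wherever $\Delta\hat V\ne0$, such that
\begin{equation}\label{kkt}
\ip{\Phi h}{\Phi f}+\ip\zeta{\Delta f}=\ip E{\Phi f}\quad\text{for all }f .
\end{equation}
In particular, by (\ref{dual}),
\begin{equation}\label{dantzig}
|\ip{\Phi h}{\Phi f}|\le2\tv f\quad\text{for all }f .
\end{equation}
The quantity we track is
\[
M(r)=\max_{|t|_\infty\le r}\|T^th-h\|_1,\qquad r=1,2,4,\dots
\]
It satisfies $M(2r)\le2M(r)$. We also use $\|T^tf-f\|_1\le d|t|_\infty\tv f$. Below, $r$ and $w$ always denote powers of two.

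\medskip
{\bf Step (i): the unit scale.}
Take $f=h$ in (\ref{kkt}). Since $\Delta h=\Delta\hat V$ off $S$,
\[
\|\Phi h\|_2^2+\tfrac12\tv h\le2\sum_{p\in S}|\Delta h(p)|\le2\sqrt s\,\|\Delta h\|_{2,2}
\le8d\sqrt s\,\|\Phi h\|_2+4d\sqrt{s/k}\,\tv h .
\]
The last inequality is (\ref{star}) applied to each $\Delta_jh$. If $C_0$ is large, then $4d\sqrt{s/k}\le1/4$. Hence $\tv h\le64d^2s$ and $M(1)\le M_0$.

\medskip
{\bf Step (ii): energy at each scale.}
Let $P_r$ be the average of $T^t$ over $t\in\{0,\dots,r-1\}^d$. Let $P_r^{(j)}$ be the same average restricted to $t_j=0$. Then
\begin{equation}\label{smooth}
\Delta_jP_r=r^{-1}P_r^{(j)}(T^{re_j}-I),\qquad \tv{P_rf}\le2d\,\|f\|_1/r .
\end{equation}
Fix $w$ such that $M:=M(w)$ satisfies $Mw\le k$. Split $h$ into a coarse part and a fine part:
\[
b=P_w^*P_wh,\qquad H=h-b .
\]
Let $F$ be one of the operators $I-P_w^*P_w$ and $T^{we_j}-I$. Then $\|Fh\|_1\le M$, and $F^*$ has norm at most $2$ on $\ell^1$. For $r\le w$, (\ref{dantzig}) and (\ref{smooth}) give
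\[
\|\Phi P_r^*Fh\|_2^2=\ip{\Phi h}{\Phi P_rF^*P_r^*Fh}\le2\tv{P_rF^*P_r^*Fh}\le8dM/r .
\]
Since $M^2/k\le M/w\le M/r$, (\ref{star}) yields $\|P_r^*Fh\|_*\le C\sqrt{M/r}$. The first choice of $F$ gives
\begin{equation}\label{fine}
\|H\|_1\le M,\qquad \|P_r^*H\|_*\le C\sqrt{M/r}\quad(r\le w).
\end{equation}
The second choice, together with $\Delta_jb=w^{-1}P_w^{(j)}P_w^*(T^{we_j}-I)h$, gives
\begin{equation}\label{coarse}
\tv b\le dM/w,\qquad \|\Delta b\|_{2,2}\le C\sqrt M\,w^{-3/2}.
\end{equation}

\medskip
{\bf Step (iii): if $M(w)\,w\le k$, then $M(w)\le M_0$.}
Keep the notation of Step (ii) and suppose that $M>M_0$. Write $C_0=C_1^{3/2}$ with $C_1\ge1$, and put
\[
\Lambda=C_1L^2,\qquad a=\Lambda/w,\qquad \gamma=1/L,\qquad \theta=\gamma/(6d).
\]
Then $s\le M\Lambda^{-3/2}$ and $M/k\le1/w\le a$. With $\varphi$ from Proposition \ref{angle}, define
\[
g=\varphi\circ H,\qquad u=b+g,\qquad J=\ip Hg=\sum_p|H(p)||g(p)|,\qquad Q=J+\theta\tv u .
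\]
We shall test (\ref{kkt}) with $u$ and find $\frac34Q\le\frac12Q$.

We have $|g|\le|H|$ and $\|H\|_\infty\le M\le ma$. Since $m^\gamma=e^d$, it follows that
\begin{equation}\label{g}
\|g\|_\infty\le e^da,\qquad \|g\|_1\le M,\qquad \|g\|_2^2\le J,\qquad \|g\|_*^2\le CaM .
\end{equation}
The function $h-u=H-g$ vanishes where $|H|\le a$. Elsewhere $|H-g|\le|H|$ and $|g|\ge a$. So $\|h-u\|_1\le J/a$, and therefore $M\le dw\tv u+2J/a$. Together with (\ref{coarse}), this gives
\begin{equation}\label{Q}
M/w\le CLQ,\qquad aM\le C\Lambda LQ,\qquad \tv g\le\tv u+\tv b\le CLQ .
\end{equation}
In particular $Q>0$.

\smallskip
\emph{The penalty term.}
Let $X$ be the set of $p$ such that $|H|>a$ at one of the points $p,p+e_1,\dots,p+e_d$. Then
\[
|S\cup X|\le s+(d+1)M/a\le CMw/\Lambda .
\]
We bound $\ip\zeta{\Delta u}$ from below at each pixel $p$.

If $p\notin S\cup X$, then $\Delta u=\Delta h=\Delta\hat V$ at $p$, so $\ip\zeta{\Delta u}=|\Delta u|$.

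If $p\in S$, then $\ip\zeta{\Delta u}\ge\theta|\Delta u|-2|\Delta u|\ge\theta|\Delta u|-2|\Delta b|-Ca$ by (\ref{g}).

If $p\in X\setminus S$, we claim that $\ip\zeta{\Delta g}\ge\theta|\Delta g|-2|\Delta b|$ at $p$. When $\Delta h$ and $\Delta H$ are both nonzero, $\zeta=\Delta h/|\Delta h|$ lies within $2|\Delta b|/|\Delta H|$ of $\Delta H/|\Delta H|$. The claim then follows from Proposition \ref{angle} with $D=\Delta H(p)$ and $D'=\Delta g(p)$. When one of them is zero, $|\Delta g|\le|\Delta H|\le|\Delta b|$ and the claim is immediate. Consequently $\ip\zeta{\Delta u}\ge\theta|\Delta u|-4|\Delta b|$ at $p$.

Now sum over $p$. By Cauchy--Schwarz and (\ref{coarse}), $\sum_{S\cup X}|\Delta b|\le CM/(w\sqrt\Lambda)$. Also $as\le M/(w\sqrt\Lambda)$. By (\ref{Q}),
\begin{equation}\label{pen}
\ip\zeta{\Delta u}\ge\theta\tv u-\frac{CM}{w\sqrt\Lambda}\ge\theta\tv u-CC_1^{-1/2}Q .
\end{equation}

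\smallskip
\emph{The data term.}
The symbol of $P_w^*P_w$ takes values in $[0,1]$, so $\ip{\Phi H}{\Phi b}\ge0$. Also $\|\Phi b\|_2^2+\ip{\Phi b}{\Phi g}\ge-\frac14\|\Phi g\|_2^2$. By (\ref{bil}) and (\ref{g}),
\begin{equation}\label{data1}
\ip{\Phi h}{\Phi u}\ge\ip{\Phi H}{\Phi g}-\tfrac14\|\Phi g\|_2^2\ge\tfrac34J-|\mathcal B(H,g)|-C\delta aM .
\end{equation}
We estimate $\mathcal B(H,g)$ scale by scale. Let $A_r=\prod_j\frac12(I+T^{re_j})$, so that $P_{2r}=P_rA_r$, and let $g_r=g-A_rg$. Since $P_1=I$, we have $g=P_wg+\sum_{r<w}P_rg_r$, and hence
\[
\mathcal B(H,g)=\mathcal B(P_w^*H,g)+\sum_{r<w}\mathcal B(P_r^*H,g_r).
\]
Here $\|g_r\|_\infty\le Ca$ and $\|g_r\|_1\le\min\{dr\tv g,\,2M\}$. Because $M/k\le a$, these bounds give $\|g_r\|_*^2\le Car\tv g$. There are at most $CL$ scales, since $w\le m$. By (\ref{bil}), (\ref{fine}), (\ref{g}) and (\ref{Q}),
\[
|\mathcal B(H,g)|\le C\delta\Big(aM+L\sqrt{aM\tv g}\Big)\le C\delta\big(\Lambda L+L^2\sqrt\Lambda\big)Q\le Cc_0C_1Q .
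\]
The last term of (\ref{data1}) obeys the same bound. Thus
\begin{equation}\label{data2}
\ip{\Phi h}{\Phi u}\ge\tfrac34J-Cc_0C_1Q .
\end{equation}

\smallskip
\emph{The noise term.}
By (\ref{dual}), $\ip E{\Phi u}\le6dc_0\theta\tv u\le6dc_0Q$. Inserting this bound, (\ref{pen}) and (\ref{data2}) into (\ref{kkt}) with $f=u$, we obtain
\[
\tfrac34Q\le C\big(C_1^{-1/2}+c_0C_1\big)Q .
\]
Choose first $C_1$ large and then $c_0$ small, so that the right side is at most $\frac12Q$. This contradicts $Q>0$ and completes Step (iii).

\medskip
{\bf Step (iv): induction on the scale.}
Now let $w$ be the largest power of two with $2M_0w\le k$, so that $w>k/(4M_0)$. By Step (i), $M(1)\le M_0$. Suppose that $2\le r\le w$ and $M(r/2)\le M_0$. Then $M(r)\,r\le2M_0w\le k$, and Step (iii) gives $M(r)\le M_0$. By induction $M(w)\le M_0$, which proves (\ref{modulus}).

Apply Step (ii) with this $w$. From (\ref{fine}) with $r=1$ and from (\ref{coarse}),
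\[
\|H\|_2\le C\sqrt{M_0},\qquad \tv b\le CM_0^2k^{-1},\qquad \|\Delta b\|_{2,2}\le CM_0^2k^{-3/2}.
\]
The function $b$ has mean zero, and $|\xi||\hat b(\xi)|\le C\tv b$ for every grid frequency. Split Parseval's sum at $|\xi|=k^{-1/d}$ and use (\ref{shell}) on the low frequencies:
\[
\|b\|_2^2\le CLk^{2/d-1}\tv b^2+Ck^{2/d}\|\Delta b\|_{2,2}^2\le CLM_0^4\,k^{2/d-3}.
\]
Since $h=H+b$ and $M_0=C_0L^3s$, this proves (\ref{err}). \qed

\end{document}
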